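# COMPETITIVE INVESTMENT WHEN ONLY THE OPPONENT KNOWS THE MARKET

Claude

*Autonomous unpublished manuscript*

Two investors compete for $n$ periods in a market of $m$ stocks with i.i.d. returns, with fair gambles allowed in every period. Only one of them knows the distribution. For fixed $m$, we find the order of the largest probability of finishing ahead that the other can guarantee over all distributions. If he sees only the market, it is $n^{-(m-1)/2}$, up to powers of $\ln n$. If he also sees his opponent's capital, it is $(\ln n)^{-(m-1)/2}$, up to powers of $\ln\ln n$. If he sees his opponent's past portfolios as well, it is within a factor $1-me^{1-2m}$ of $1/(2m)$ for every $n$.

(PORTFOLIO; GAME THEORY; IMITATION; UNIVERSAL INVESTMENT)

## 1. Introduction

Consider two investors, each trying to end up richer than the other. There are $m\ge2$ stocks, whose return vectors $X_1,X_2,\ldots$ are nonnegative, nonzero and i.i.d. with law $F$. Only ratios of capitals will matter, so we scale each $X_t$ to have coordinate sum 1. Portfolios lie in the simplex $\mathbf B$. A log optimal portfolio $b^*$ maximizes $G(b)=E\ln b\cdot X$, and is characterized by

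$$E\frac{X_i}{b^*\cdot X}\le1\quad\text{for all } i,\qquad\text{with equality if } b_i^*>0. \tag{1.1}$$

Bell and Cover (1980, 1988) solved this contest when both players know $F$. Holding $b^*$ and making one fair gamble secures probability $\frac12$ of winning, and there is no need to watch the opponent. But $b^*$ cannot be computed without $F$. What can a player secure if his opponent knows $F$ and he does not?

We use multistage rules like those in §6 of Bell and Cover (1988). Each player starts with one unit. In each of $n$ periods the players choose portfolios and $X_t$ is announced. Each may then multiply his capital by a *fair gamble*, a nonnegative random variable with conditional mean at most 1. After period $n$ they make one last fair gamble, simultaneously and independently. Player 2 wins if he is then strictly richer.

Player 1 knows $F$ and the whole past. Player 2 knows $m$ and $n$ and sees the $X_t$. At the end of each period he is told one of the following:

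- (N) nothing about player 1;
- (C) player 1's capital;
- (P) player 1's capital and the portfolio he has just used.

Let $V_n^N,V_n^C,V_n^P$ be the supremum, over player 2's strategies, of the infimum of his winning probability over all $F$ and all strategies of player 1. We shall prove

$$V_n^N=n^{-(m-1)/2}(\ln n)^{O(1)}, \tag{1.2}$$

$$V_n^C=(\ln n)^{-(m-1)/2}(\ln\ln n)^{O(1)}, \tag{1.3}$$

$$\frac{1-me^{1-2m}}{2m}\le V_n^P\le\frac1{2m}\qquad\text{for all } n\ge1. \tag{1.4}$$

Here $O(1)$ is bounded in absolute value, for large $n$, by a constant depending only on $m$.

The main result is (1.3). Seeing one number per period replaces $n$ by $\ln n$, with the same exponent. This holds although player 1 may mislead, lose money on purpose, and blur his capital with gambles. No bound on the ratios of stock returns is assumed.

§2 proves (1.4). §3 gives a rule that keeps pace with any opponent, using only his returns, once $b^*$ is known within a factor of two. §4 shows that every market has at most $m-1$ critical times at which such a rule must be replaced. §5 shows how to pass each of them at a cost of about $(\ln n)^{1/2}$. §6 proves that this cost is unavoidable, and also proves (1.2).

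The benchmark (1.2) is a routine consequence of the theory of universal portfolios and codes (Cover 1991, Cover and Ordentlich 1996, Rissanen 1984). Ramdas (2026) carries competitive optimality over to testing by betting, and notes that it does not give a guarantee against an unknown law. Duersch, Oechssler and Schipper (2012) show that an imitator loses at most one period's payoff in additively separable games. Expected log return is such a game, and §2 uses the same telescoping, with a different rule that also controls the probability of winning. Jung, Kannan and Lutz (2018) obtain bounded regret in a fixed bandit problem by watching a well-behaved learner. The potential argument in §3 is adapted from the analysis of the LMS filter (Hassibi, Sayed and Kailath 1996; Cesa-Bianchi, Long and Warmuth 1996). We know of no earlier form of (1.3) or (1.4).

## 2. The Game with Disclosed Portfolios

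Throughout, $c$ and $C$ are positive constants that depend only on $m$ and may change from line to line. Let $\mathcal F_{t-1}$ be the history through period $t-1$, including the portfolios chosen for period $t$.

DEFINITION. A *rival* is a rule producing returns $y_t\ge0$ such that $E(y_t\mid\mathcal F_{t-1},X_t)\le b_t\cdot X_t$ for some $\mathcal F_{t-1}$-measurable portfolio $b_t$.

Every strategy of player 1 is a rival. So is any mixture of rivals with weights chosen from the past. A rule is a function of the history and of independent random numbers, so it remains a rival when run under another law. By (1.1), a rival's capital divided by $S_t^*=\prod_{s\le t}b^*\cdot X_s$ is a supermartingale.

Let $S_{1,t},S_{2,t}$ be the players' capitals, and let $R_t=S_{1,t}/S_{2,t}$. We first recall the last gamble (Bell and Cover 1988, §6). If player 2 knows that $R_n=R$, he can win with probability at least

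$$g(R)=\begin{cases}1-R/2,&R\le1,\\ 1/(2R),&R\ge1.\end{cases} \tag{2.1}$$

For $R\le1$ he uses a gamble uniform on $[0,2]$. For $R\ge1$ he uses one that is uniform on $[0,2R]$ with probability $1/R$, and zero otherwise. Conversely, if player 1's last gamble is uniform on $[0,2]$, then

$$P(\text{player 2 wins})\le E\min\{1,\ S_{2,n}/(2S_{1,n})\}. \tag{2.2}$$

Now let player 2 pool the two funds on paper and hold the pool's portfolio one period late. That is, he fixes $0<\eta<1$ and a strictly positive portfolio $a_1$, and uses

$$a_{t+1}=\frac{(1-\eta)a_t+\eta R_{t-1}b_t}{1-\eta+\eta R_{t-1}}, \tag{2.3}$$

where $b_t$ is player 1's portfolio.

THEOREM 1. *Under (2.3), for every $F$, every strategy of player 1 and every $n$,*

$$E\ln(1-\eta+\eta R_n)\le G(b^*)-G(a_1).$$

PROOF. Put $P_t=1-\eta+\eta R_t$. The portfolio $a_{t+1}$ is strictly positive and $\mathcal F_{t-1}$-measurable, and

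$$E(P_t\mid\mathcal F_{t-1},X_t)\le P_{t-1}\,\frac{a_{t+1}\cdot X_t}{a_t\cdot X_t}.$$

By Jensen's inequality, $\ln P_t+G(b^*)-G(a_{t+1})$ is a supermartingale bounded below. It starts at $G(b^*)-G(a_1)$ and dominates $\ln P_t$. ∎

THEOREM 2. *The bounds (1.4) hold.*

PROOF. Take $a_1$ uniform, so that $G(b^*)-G(a_1)\le\ln m$, and take $\eta=1-me^{1-2m}$. With $P=1-\eta+\eta R$, we claim that

$$g(R)\ge\frac{\eta}{2m}\Big(1+\ln\frac mP\Big).$$

For $R\ge1$ this follows from $g(R)\ge\eta/(2P)$ and $x\ge1+\ln x$. On $[0,1]$ the left side is linear in $R$ and the right side is convex, so it suffices to check $R=0$, where the right side equals $\eta$. Taking expectations and using Theorem 1 gives the lower bound.

For the upper bound, choose one stock uniformly at random. Let it return 1 in every period while the others return 0, and let player 1 hold it. After the first period player 2's expected capital is at most $1/m$, and it cannot grow. Now apply (2.2). ∎

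COROLLARY. *Suppose $G(b^*)-G(a_1)\le\eta^2$ with $\eta\le\frac12$. Then under (2.3), every concave nondecreasing $v:[0,\infty)\to[0,1]$ satisfies $Ev(R_n)\le v(1)+5\eta$ for all $n$.*

PROOF. Let $s\in[0,1]$ be a supergradient of $v$ at 1. Put $x=R_n-1$ and $f(x)=\eta^{-1}\ln(1+\eta x)$. Then

$$v(R_n)-v(1)\le\min\{1,sx\}\le(s+\eta)f(x)+3\eta .$$

To check the second inequality, use $f\ge x-\eta x^2$ on $[-1,0]$, use $f\ge x-\eta x^2/2$ on $[0,2/(s+\eta)]$, and use $(s+\eta)f\ge\ln3$ beyond. Theorem 1 gives $Ef\le\eta$. ∎

REMARK. For a nondecreasing payoff $\phi$ with values in $[0,1]$, the value of Bell and Cover's primitive $\phi$-game is such a function $v$ of the capital ratio (see the lemma in their §6). So if a single period's growth advantage is small, the one rule (2.3) nearly attains the value of all these games, at every horizon.

## 3. Learning and Tracking

We need two tools. The first is Cover's universal portfolio,

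$$\hat b_t=\frac{\int_{\mathbf B}b\,\Pi_t(b)\,db}{\int_{\mathbf B}\Pi_t(b)\,db},\qquad \Pi_t(b)=\prod_{s\le t}b\cdot X_s .$$

The next lemma extends a familiar calculation for Laplace's rule of succession.

LEMMA 1. *For every $F$ and $t\ge0$, we have $E[G(b^*)-G(\hat b_t)]\le(m-1)/(t+1)$.*

PROOF. Let $\partial_i$ denote differentiation in $b_i$. By exchangeability,

$$E\frac{X_{t+1,i}}{\hat b_t\cdot X_{t+1}}=E\frac{X_{t+1,i}\int\Pi_t}{\int\Pi_{t+1}}=\frac1{t+1}E\frac{\int\partial_i\Pi_{t+1}}{\int\Pi_{t+1}}.$$

The polynomial $\Pi_{t+1}$ is a nonnegative combination of monomials $b^k$ of degree $t+1$. Dirichlet's integral gives $\int\partial_ib^k=(t+m)\int b^k$ if $k_i\ge1$, and the left side is zero otherwise. Hence $E(b^*\cdot X_{t+1}/\hat b_t\cdot X_{t+1})\le(t+m)/(t+1)$. Apply Jensen's inequality. ∎

The second tool follows a rival whose portfolios are hidden. Inequalities between vectors are coordinatewise.

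LEMMA 2 (the tracker). *For each portfolio $\beta$ there is a rule that chooses portfolios $a_t$ with $\beta/2\le a_t\le2\beta$, using only earlier values of $X_s$ and of a rival's returns $y_s$, and has the following property. If the market has a log optimal portfolio $b^\circ$ with $\beta/2\le b^\circ\le2\beta$, then for every rival and every $n$,*

$$E\sum_{t\le n}\ln\frac{y_t}{a_t\cdot X_t}\le C .$$

PROOF. Let $J$ be the support of $\beta$. Put $\xi_t=(\beta_iX_{t,i}/\beta\cdot X_t)_{i\in J}$, so that $|\xi_t|\le1$. (If $\beta\cdot X_t=0$, which has probability zero under the hypothesis, the rule stops updating.) Write portfolios as $a_i=\beta_i\alpha_i$, with $\alpha$ in

$$\mathcal A=\{\alpha\in[\tfrac12,2]^J:\beta\cdot\alpha=1\},$$

and let $\alpha^\circ$ correspond to $b^\circ$. Divide all returns in period $t$ by $\beta\cdot X_t$. The portfolio $\alpha$ then returns $\alpha\cdot\xi_t\in[\frac12,2]$.

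*The rule.* Let $\hat\alpha_t$ maximize $\sum_{s\le t}\ln\alpha\cdot\xi_s$ over $\mathcal A$. Start at any $\alpha_1\in\mathcal A$. In period $t$, let $y$ be the rival's return and $\bar y$ its nearest point in $[\frac12,2]$. Set

$$\hat y=\alpha_t\cdot\xi_t,\quad z=\hat\alpha_{t-1}\cdot\xi_t,\quad\delta=\bar y-\hat y,\quad w=\frac{\delta}{\hat yz}+4096(z-\hat y)^3 .$$

Let $\alpha_{t+1}$ be the point of $\mathcal A$ nearest to $\alpha_t+\mu w\xi_t$, where $\mu=10^{-5}$.

*A pathwise bound.* Put $u=\alpha^\circ\cdot\xi_t$, $p=z-\hat y$, $q=z-u$, and

$$\psi_t=\ln(y/\hat y)-(y-\hat y)/u .$$

By (1.1), $E(y/u)\le1=E(\hat y/u)$, so $E\ln(y/\hat y)\le E\psi_t$. As a function of $y$, $\psi_t$ is concave with its maximum at $u$. Replacing $y$ by $\bar y$ therefore cannot decrease it. Since $\ln''\le-\frac14$ on $[\frac12,2]$,

$$\psi_t\le\frac{\delta(u-\hat y)}{\hat yu}-\frac{\delta^2}8\le\frac{\delta(u-\hat y)}{\hat yz}+8|\delta q(p-q)|-\frac{\delta^2}8 .$$

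Now $8|\delta q(p-q)|\le\delta^2/32+512(p^4+3q^4)$ and $p^3(p-q)\ge(p^4-q^4)/4$. Because $u-\hat y=p-q$, it follows that

$$\psi_t\le w(u-\hat y)-\tfrac3{32}\delta^2-512p^4+2560q^4 .$$

Let $\Phi_t=|\alpha_t-\alpha^\circ|^2$. Projection onto $\mathcal A$ does not increase the distance to $\alpha^\circ$, so

$$w(u-\hat y)\le\frac{\Phi_t-\Phi_{t+1}}{2\mu}+\frac{\mu w^2}2 .$$

Since $|p|\le\frac32$, we have $\mu w^2/2\le16\mu\delta^2+378p^4$. Therefore

$$\psi_t\le\frac{\Phi_t-\Phi_{t+1}}{2\mu}+2560\,\big((\hat\alpha_{t-1}-\alpha^\circ)\cdot\xi_t\big)^4 . \tag{3.1}$$

*The last term is summable.* Fix $t$. Put $v=\hat\alpha_t-\alpha^\circ$, $\Sigma=E\xi\xi^T$ and $H=I+t\Sigma$. By (1.1), $E(\xi/\alpha^\circ\cdot\xi)=\beta$, so the sums

$$U=\sum_{s\le t}\Big(\frac{\xi_s}{\alpha^\circ\cdot\xi_s}-\beta\Big),\qquad M=\sum_{s\le t}(\xi_s\xi_s^T-\Sigma)$$

have mean zero. The optimality of $\hat\alpha_t$, together with $v\cdot\beta=0$, gives $\sum_{s\le t}(v\cdot\xi_s)^2\le8v\cdot U$. Thus $v^THv\le|v|^2+8v\cdot U-v^TMv$, and so

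$$|H^{1/2}v|\le|v|+8|H^{-1/2}U|+|v|\,|H^{-1/2}M|,$$

with the Frobenius norm on matrices.

Both $H^{-1/2}U$ and $H^{-1/2}M$ are sums of i.i.d. centered terms of norm at most 4, with total variance at most $4t\operatorname{tr}(H^{-1}\Sigma)\le4m$. Their fourth moments are therefore at most $C$. Since $|v|\le C$, we get $E|H^{1/2}v|^4\le C$. The vector $\xi_{t+1}$ is independent of $v$, so

$$E(v\cdot\xi_{t+1})^4\le C\,E(\xi^TH^{-1}\xi)^2\le C\operatorname{tr}\big(\Sigma(I+t\Sigma)^{-2}\big).$$

Each eigenvalue $\lambda\in[0,1]$ of $\Sigma$ satisfies $\sum_{t\ge0}\lambda(1+t\lambda)^{-2}\le2$. Summing (3.1) completes the proof. ∎

## 4. Critical Times

The tracker needs to know the weights of $b^*$ within a factor of two. Small weights cannot be learned early, but early on they can be ignored. This section makes that precise.

Let $\mathbf B_J$ be the set of portfolios supported in $J$, and $\partial\mathbf B_J$ the subset of those that omit some stock of $J$. For $b$ supported within the support of $b^*$, (1.1) shows that

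$$dF_b(x)=\frac{b\cdot x}{b^*\cdot x}\,dF(x)$$

is a probability law. It also shows that *$b$ is log optimal for $F_b$ among all portfolios in $\mathbf B$*. Let $h(b,b')$ be the Hellinger distance between $F_b$ and $F_{b'}$:

$$h(b,b')^2=E\frac{(\sqrt{b\cdot X}-\sqrt{b'\cdot X})^2}{b^*\cdot X}.$$

LEMMA 3. *Let $b$ have support $J$, contained in that of $b^*$. Let $b'\in\mathbf B_J$, with $\kappa=\max_{i\in J}|b_i'/b_i-1|>0$. Then some $b''\in\partial\mathbf B_J$ satisfies $b''\le2b$ and $h(b,b'')\le3\max\{1,1/\kappa\}\,h(b,b')$.*

PROOF. Take $b''=b\pm(b'-b)/\kappa$, with the sign chosen to make a coordinate vanish. Let $f,f',f''$ be the three returns at a point $x$. If $f=0$, all three vanish. Otherwise

$$|\sqrt{f''}-\sqrt f|\le\frac{|f''-f|}{\sqrt f}\le\min\Big\{\sqrt f,\ \frac{|f'-f|}{\kappa\sqrt f}\Big\}.$$

If $f'>4f$, the first entry is at most $|\sqrt{f'}-\sqrt f|$. If $f'\le4f$, the second is at most $3|\sqrt{f'}-\sqrt f|/\kappa$. ∎

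We now remove stocks from $b^*$ step by step. Put $b^0=b^*$ and $D_{-1}=0$. Suppose $b^j$ has support $J_j$ with at least two elements. Let $D_j$ be the minimum of $h(\cdot,b^*)$ over $\partial\mathbf B_{J_j}$. Apply Lemma 3 to $b^j$ and a minimizer, for which $\kappa\ge1$, and call the result $b^{j+1}$.

The process ends at a single stock $b^r$, with $r\le m-1$. The $D_j$ are nondecreasing, and $h(b^{j+1},b^*)\le4h(b^j,b^*)+3D_j$. By induction,

$$b^j\le2^jb^*,\qquad h(b^j,b^*)\le(4^j-1)D_{j-1}. \tag{4.1}$$

The *critical times* are $T_j=D_j^{-2}\in(0,\infty]$ for $0\le j<r$. Put $T_{-1}=\infty$ and $T_r=0$.

From now on $n$ is large, depending only on $m$. Let $K=\ln n$, let $L$ be the least even integer above $(\ln K)^3$, and let $\Lambda=L^{2m}$. Consider the $m$ grids

$$t_k=L^{2\omega}\Lambda^k\quad(k\ge0),\qquad\omega=1,\ldots,m .$$

The intervals $(t_k/L,t_kL)$ are disjoint over all $k$ and $\omega$. Hence for some $\omega$ none of them contains a critical time. Fix such a grid. Each grid point $t$ then has an *index* $j$, nonincreasing in $t$, with

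$$LT_j\le t\le T_{j-1}/L . \tag{4.2}$$

Call the block $(t_k,t_{k+1}]$ *critical* if its endpoints have different indices. There are at most $m-1$ critical blocks.

We record two consequences. First, if $t$ has index $j$, then (4.1), (4.2) and the subadditivity of squared Hellinger distance give

$$\|F^{\otimes t}-F_{b^j}^{\otimes t}\|_{TV}\le\sqrt t\,h(b^j,b^*)\le4^m/\sqrt L . \tag{4.3}$$

Second, suppose $(t_k,t_{k+1}]$ is critical and $t_k$ has index $j$. Then $T_{j-1}\le t_{k+1}/L$ and $\mathbf B_{J_j}\subset\partial\mathbf B_{J_{j-1}}$. So every $a\in\mathbf B_{J_j}$ satisfies

$$E\sqrt{\frac{a\cdot X}{b^*\cdot X}}=1-\tfrac12h(a,b^*)^2\le1-\frac L{2t_{k+1}}. \tag{4.4}$$

The *sample at $t_k$* consists of the observations in $(t_k/2,t_k]$. Let $j$ be the index of $t_k$. We use the sample in two ways:

- Let $\beta$ be the universal portfolio on the stocks $J_j$ computed from it, discarding observations that vanish on $J_j$.
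- The *seeded portfolio* is the universal portfolio on all $m$ stocks, initialized with the sample and updated with every observation made after it is put into use.

Let $\Gamma$ be the conditional expectation, given the sample, of the sum of $G(b^*)-G(\cdot)$ along the seeded portfolio over $t_{k+1}$ fresh periods. Call the sample *good* if

$$\beta/2\le b^j\le2\beta\qquad\text{and}\qquad\Gamma\le100m\ln(3\Lambda).$$

LEMMA 4. *The sample is good with probability at least $0.98$. Suppose it is good, and the seeded portfolio is used from a stopping time $\tau\in[t_k,t_{k+1}]$ until $t_{k+1}$. Then, with conditional probability at least $0.99$, its growth is at least $\theta$ times that of $b^*$, where $\theta=(\ln K)^{-C}$.*

PROOF. Lemma 1 gives $E\Gamma\le m\ln(3\Lambda)$. Since $\Gamma\ge0$, the second condition fails with probability at most $0.01$.

The first condition is trivial if $j=r$. Otherwise work under $F_{b^j}$. The inequality $2(1-\sqrt x)\le-\ln x$ and Lemma 1, applied to the stocks $J_j$, give

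$$Eh(\beta,b^j)^2\le2m/t_k\le2mD_j^2/L .$$

By (4.2), $D_{j-1}\le D_j/L$. So by (4.1), $b^j$ is at distance at least $D_j/2$ from $\partial\mathbf B_{J_j}$. If the first condition fails, then $|\beta_i/b^j_i-1|>\frac12$ for some $i$, and Lemma 3 forces $h(\beta,b^j)\ge D_j/12$. This has probability at most $288m/L$. By (4.3), its probability under $F$ is below $0.01$.

Finally, let $Y$ be the logarithm of the growth of $b^*$ divided by that of the seeded portfolio. Conditionally on $\mathcal F_\tau$, we have $EY\le\Gamma$ and $Ee^{-Y}\le1$. Hence $EY^+\le\Gamma+1$. Apply Markov's inequality, noting that $\ln\Lambda\le C\ln\ln K$. ∎

By the same argument, the unseeded universal portfolio achieves the factor $\theta$ over $(0,t_0]$ with probability at least $0.99$.

## 5. The Game with Disclosed Capital

Between critical blocks, the tracker keeps pace with player 1. In a critical block player 2 must buy new stocks, but he does not know which block this is. Spreading his capital evenly over the candidates would cost a factor of about $K$.

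Instead he lets his opponent warn him. Whenever player 1's capital moves by a fraction $\epsilon$ against the tracker, player 2 commits a fraction of order $\epsilon^2$. We shall see that he can afford this. We shall also see that an opponent who gives no such warning has committed only about $\epsilon$ himself.

THEOREM 3. *For large $n$, $V_n^C\ge(\ln n)^{-(m-1)/2}(\ln\ln n)^{-C}$. Player 2 needs no gamble except the last.*

PROOF. By (2.1) it suffices to bound $E\min\{1,S_{2,n}/S_{1,n}\}$ from below. We make three reductions.

1. Player 2 may replace $S_1$ by its average with the capital of the uniform portfolio, at the cost of a factor 2. So we may assume that the rival's returns are positive.
2. We may replace the horizon by the first grid point at or after $n$, keeping $K$ unchanged. Indeed, continue the rival with $b^*$ after time $n$. From then on $\min\{1,S_2/S_1\}$ is a supermartingale, so a lower bound at the later time implies the same bound at $n$. We call the new horizon $n$. There are at most $K$ grid points up to it.
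3. Call the following list the *advice*: the value of $\omega$, the number of critical blocks before $n$, and the successive supports $J_j$ belonging to the indices of the grid points. There are at most $C$ possible lists. Player 2 divides his capital equally among them, so we may assume the advice is correct. It does not say where the critical blocks are.

*The strategy.* Player 2 uses the universal portfolio until $t_0$ and then begins a *stage*. A stage starts at a grid point $s$. The advice supplies a number $i$ of critical blocks remaining and a support. The stage computes $\beta$ from the sample at $s$ and invests its capital in a new tracker for $\beta$.

Let $A_t$ be the growth of this tracker since $s$. Let $\rho_t$ be the growth of player 1 since $s$, divided by $A_t$.

The stage marks *checkpoints*, each with a *level*, for as long as $A_t>0$. Every grid point $t_k\ge s$ is a checkpoint of level $K^{-1/2}$. Put $\ell=\lfloor t_{k+1}/(4\ln K)\rfloor$. After a checkpoint $\tau\in[t_k,t_{k+1})$ of level $\epsilon\le0.01$, look for the first $t\in(\tau,\tau+\ell]$ at which

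$$\epsilon'=|\rho_t/\rho_\tau-1|\ge100\epsilon .$$

If there is such a $t$ and $\epsilon'\le1$, then $t$ is the *successor* of $\tau$, a checkpoint of level $\epsilon'$. In every other case, including $\epsilon>0.01$, there are no more checkpoints before $t_{k+1}$.

Levels grow at least a hundredfold at each step. So each block contributes at most $\ln K$ checkpoints, their levels sum to at most 2, and each satisfies $\tau+\ell\le t_{k+1}/2$.

Let $Q_t$ be the sum of the squared levels of the stage's checkpoints up to and including time $t$. If $i\ge1$, then at a checkpoint $\tau\in[t_k,t_{k+1})$ of level $\epsilon$ the stage sells the fraction

$$\frac{\epsilon^2}{2(1+Q_\tau)^2}$$

of its original shares in the tracker. These fractions sum to at most $\frac12\int_0^\infty(1+x)^{-2}dx=\frac12$. The proceeds open a separate account. This account holds the seeded portfolio until $t_{k+1}$, and then begins a stage of its own with $i-1$ in place of $i$. If $i=0$, nothing is sold.

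It remains to say which rival the tracker follows. Let $M_t$ be a paper fund, worth 1 at time $s$, that is divided equally between player 1's fund and the tracker at every checkpoint. The tracker is fed the returns of $M_t+A_t$. These are observable, and they are the returns of a rival.

*The induction.* Say that a stage *secures* $v$ if, against every rival,

$$E\Big(\min\Big\{1,\ \frac{\text{growth of the stage's capital on }(s,n]}{\text{growth of the rival on }(s,n]}\Big\}\ \Big|\ \mathcal F_s\Big)\ge v .$$

The stage's capital includes all its accounts. We shall show that a stage with correct advice and a good sample secures $v_i$, where

$$v_0=c,\qquad v_i=c\,\theta K^{-1/2}v_{i-1}. \tag{5.1}$$

Condition on $\mathcal F_s$, and scale the stage's capital and the rival's capital to 1 at time $s$. Let $j$ be the index of $s$. Let $t_k$ be the start of the next critical block, or $n$ if there is none. Then $t_k$ also has index $j$.

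*Step 1: reaching the critical block.* First run the play from $s$ to $t_k$ under $F_{b^j}$. Lemma 2 gives $E\ln(1+M_{t_k}/A_{t_k})\le C$. So $M_{t_k}/A_{t_k}\le C$ with probability at least $0.9$.

Between consecutive checkpoints, if $\rho$ is multiplied by $x$, then $M/A$ is multiplied by $(1+x)/2$. Always $(1+x)/2\ge\sqrt x$. For $x\le2$ we have the stronger bound $(1+x)/2\ge\sqrt x\,e^{(x-1)^2/20}$. The grid points contribute at most 1 to $Q$. Therefore

$$M_{t_k}/A_{t_k}\ge\sqrt{\rho_{t_k}}\;e^{(Q_{t_k}-1)/20}.$$

Using (4.3), we conclude that under $F$, with probability at least $0.8$,

$$A_{t_k}>0\qquad\text{and}\qquad\rho_{t_k}(3+Q_{t_k})^2\le C . \tag{5.2}$$

This proves the case $i=0$.

Now let $i\ge1$. The sample at $t_k$ is good by hypothesis if $t_k=s$, and is independent of $\mathcal F_s$ otherwise. So with probability at least $\frac34$ it is good and (5.2) holds. Assume this from now on.

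At the checkpoints of the critical block, $Q\le Q_{t_k}+2$ and $\rho\le e^2\rho_{t_k}$. Hence an account opened at such a checkpoint $\tau$, of level $\epsilon$, starts with capital at least

$$c\,\epsilon^2S_{1,\tau}. \tag{5.3}$$

*Step 2: crossing the critical block.* We claim that at each checkpoint $\tau\in[t_k,t_{k+1})$ of level $\epsilon$,

$$E\big(\min\{1,S_{2,n}/S_{1,n}\}\mid\mathcal F_\tau\big)\ge\gamma\epsilon,\qquad\gamma=c\,\theta v_{i-1}, \tag{5.4}$$

where $S_2$ now denotes the stage's capital. We use backward induction on the position of $\tau$ among the block's checkpoints. All probabilities below are conditional on $\mathcal F_\tau$.

Let $\epsilon'$ be the level of the successor of $\tau$, or 0 if there is none. If $E\epsilon'\ge\epsilon$, then (5.4) follows from the induction hypothesis with the same $\gamma$. So assume $E\epsilon'<\epsilon$. A successor then occurs with probability at most $0.01$.

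Let $N_t$ and $Z_t$ be the growth since $\tau$ of the tracker and of the rival, each divided by the growth of $b^*$. By (1.1), $N$ is a martingale and $Z$ is a supermartingale, both starting at 1. Since the tracker's portfolios are at most $4b^j$, (4.1) gives $N_{t+1}\le2^{m+1}N_t$. We shall prove that

$$P(Z_{t_{k+1}}\le C\epsilon)\ge0.95 . \tag{5.5}$$

For $\epsilon>0.01$ this is Markov's inequality. Otherwise, let $\sigma$ be the first time $t>\tau$ at which

$$|Z_t-N_t|\ge100\epsilon N_t,\quad\text{or}\quad N_t\ge100,\quad\text{or}\quad t=\tau+\ell .$$

If the first condition holds at $\sigma$ and $Z_\sigma\le2N_\sigma$, then $\sigma$ is the successor of $\tau$, and $|Z_\sigma-N_\sigma|=\epsilon'N_\sigma$. Also $N_\sigma\le100\cdot2^{m+1}$. Since $EZ_\sigma\le EN_\sigma=1$,

$$E(Z_\sigma-N_\sigma)^+\le E(N_\sigma-Z_\sigma)^+\le100\epsilon+100\cdot2^{m+1}E\epsilon'\le C\epsilon . \tag{5.6}$$

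Discard three events, each of probability at most $0.01$:

- A successor occurs.
- $N$ reaches 100.
- $N_{\tau+\ell}>\epsilon$.

The bound for the third event comes from (4.4), which gives $E\sqrt{N_{\tau+\ell}}\le e^{-L/(16\ln K)}$, together with $\epsilon\ge K^{-1/2}$ and $L\ge(\ln K)^3$.

Outside these events there are two possibilities. If the first stopping condition holds at $\sigma$, then $Z_\sigma>2N_\sigma$, so $Z_\sigma\le2(Z_\sigma-N_\sigma)^+$. If it does not, then $\sigma=\tau+\ell$ and $Z_\sigma\le2N_\sigma\le2\epsilon$. By (5.6) and Markov's inequality, $Z_\sigma\le C\epsilon$ with probability at least $0.96$. Applying Markov's inequality to the supermartingale $Z$ after $\sigma$ gives (5.5).

Now follow the account opened at $\tau$. Because $\tau\le t_{k+1}/2$, the sample at $t_{k+1}$ is independent of $\mathcal F_\tau$. By Lemma 4, (5.3) and (5.5), with probability at least $0.9$ this sample is good and the account is worth at least

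$$\frac{c\,\epsilon^2\theta}{C\epsilon}\,S_{1,t_{k+1}}$$

at time $t_{k+1}$. The account's own stage then secures $v_{i-1}$. Since $\min\{1,xy\}\ge\min\{1,x\}\min\{1,y\}$, this proves (5.4).

Taking $\tau=t_k$ and $\epsilon=K^{-1/2}$ in (5.4) gives (5.1).

Finally, at time $t_0$, with probability at least $0.9$, the sample is good, player 2 has at least $c\theta S^*_{t_0}$, and player 1 has at most $100S^*_{t_0}$. There are at most $m-1$ critical blocks, so

$$E\min\{1,S_{2,n}/S_{1,n}\}\ge(c\theta)^mK^{-(m-1)/2}. \qquad∎$$

## 6. Example: Concealed Insurance in a Horse Race

In a horse race each $X_t$ is a unit vector. If the horses win with probabilities $q$, then $b^*=q$, and $S_n^*$ is the probability of the observed sequence of winners.

We let player 1 place small stakes on rare horses and conceal the cost with small gambles. This shows that Theorem 3 has the right exponent.

THEOREM 4. *For large $n$, $V_n^C\le C(\ln n)^{-(m-1)/2}(\ln\ln n)^{4(m-1)}$.*

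PROOF. Put $d=m-1$ and $K=\ln n$, and set

$$\lambda=m\ln K,\qquad\epsilon=\frac1{\lambda^3\sqrt K},\qquad\sigma_t=\frac1{\lambda\sqrt{Kt}}.$$

Number the horses $0,\ldots,d$. Draw $q_1,\ldots,q_d$ independently and uniformly from the set $\mathcal Q$ of powers of 2 in $[\lambda/n,1/(2m)]$. This set has at least $K$ elements. Horse 0 has the remaining probability. Let $\tau_i$ be the first time horse $i$ wins.

*Player 1's strategy.* On horse $i\ge1$ he stakes the fraction $q_i$ if $t>\tau_i$, the fraction $\epsilon q_i$ if $t\le\min\{\tau_i,\lambda/q_i\}$, and nothing otherwise. Let $\pi_t$ be the total of the stakes of the second kind, and let $c_t=1-\sum_{\tau_i<t}q_i\ge\frac12$. The remainder $c_t-\pi_t$ goes on horse 0.

When horse 0 wins, he gambles so that his return is $c_t-\pi_t+\sigma_tZ_t$, where the $Z_t$ are independent standard normal variables. He omits the gamble if $|\sigma_tZ_t|>\frac14$; by symmetry it remains fair. His last gamble is uniform on $[0,2]$.

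Put $\mu_t=\pi_t/\sigma_t$. The sums below run over the periods $t\le n$ won by horse 0. Direct calculation gives

$$\sum\sigma_t^2\le2/\lambda^2,\qquad\sum\pi_t\le1,\qquad\Big(\sum\mu_t^2\Big)^{1/2}\le d\epsilon\lambda^2\sqrt K=d/\lambda .$$

Let $\mathcal E$ be the event that $K^{-m}\le q_i\tau_i\le\lambda$ for all $i\ge1$, and that

$$\sum\sigma_t^2Z_t^2\le0.01,\qquad\sum\sigma_tZ_t/c_t\ge-1,\qquad\sum\mu_tZ_t\ge-1 .$$

Then $P(\mathcal E^c)\le CK^{-m}$. For the $\tau_i$ this follows from the geometric law. For the other conditions, fix $q$ and the winners. We have $E\exp(\lambda^2\sum\sigma_t^2Z_t^2)\le e^4$, and the last two sums are centered normal with variance at most $C/\lambda^2$. So each condition fails with probability at most $Ce^{-c\lambda^2}$.

On $\mathcal E$ no gamble is omitted and every $\tau_i\le n$. Using $c_t\ge q_0$ and $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, we obtain

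$$\frac{S_{1,n}}{S_n^*}\ge\epsilon^d\prod\Big(1+\frac{\sigma_tZ_t-\pi_t}{c_t}\Big)\ge c\,\epsilon^d\qquad\text{on }\mathcal E. \tag{6.1}$$

*What player 2 sees.* Put $\zeta_t=Z_t-\mu_t$. On $\mathcal E$, player 1's returns are

$$c_t+\sigma_t\zeta_t\ \text{ when horse 0 wins},\qquad\epsilon q_i\ \text{ at time }\tau_i,\qquad q_i\ \text{ at later wins of horse } i. \tag{6.2}$$

These expressions do not involve $q_i$ before time $\tau_i$. Given $q$ and the winners, the density of $(\zeta_t)$ with respect to independent standard normals is $\exp(-\sum\mu_tZ_t+\frac12\sum\mu_t^2)$. On $\mathcal E$ this is at most $e^2$.

Consider an auxiliary experiment in which the winners are independent and uniform, and the $\zeta_t$ are standard normal. At time $\tau_i$, once the winner is known, $q_i$ is drawn uniformly from

$$\{q\in\mathcal Q:K^{-m}\le q\tau_i\le\lambda\},$$

or arbitrarily if this set is empty. The set has at most $3\lambda$ elements. Player 2 is shown the returns (6.2), with any nonpositive value replaced by 1.

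In this experiment $m^tS_{2,t}$ is a supermartingale, so $S_{2,n}$ has mean at most $m^{-n}$. On $\mathcal E$, the true law of $q$, the winners and $\zeta$ has density at most $e^2(3\lambda/K)^d\,m^nS_n^*$ with respect to the auxiliary law. Consequently

$$E\big(S_{2,n}/S_n^*;\ \mathcal E\big)\le e^2(3\lambda/K)^d .$$

Combining this with (6.1) and (2.2), player 2 wins with probability at most

$$CK^{-m}+C\epsilon^{-d}(\lambda/K)^d\le C\big(\lambda^4/\sqrt K\big)^d .$$

This bounds his average over $q$, and therefore his worst case. ∎

Theorems 3 and 4 together prove (1.3).

REMARK. The rate remains a power of $\ln n$ if $m\ge3$ and only the last gamble is permitted. Take $d=m-2$ and split horse 0 into two equally likely horses. Player 1 draws $Z_t$ privately and stakes $\frac12(c_t-\pi_t\pm\sigma_tZ_t)$ on them, with the same truncation. The signed variable belonging to the winner is again standard normal and independent of the winners, so the proof goes through. Theorem 3 still applies. In this variant the value therefore lies between $(\ln n)^{-(m-1)/2}$ and $(\ln n)^{-(m-2)/2}$, up to powers of $\ln\ln n$.

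We finish with the game in which nothing is disclosed.

THEOREM 5. *For $n\ge2$,*

$$\tfrac14(n+1)^{-(m-1)/2}\le V_n^N\le C\,(\ln n/n)^{(m-1)/2}.$$

PROOF. Cover and Ordentlich (1996) show that, on every sequence, the Dirichlet$(\frac12,\ldots,\frac12)$ universal portfolio earns at least $1/\kappa$ times the capital of any constant rebalanced portfolio, where $\kappa=2(n+1)^{(m-1)/2}$. If player 2 uses it, then $ER_n\le\kappa$. Let his last gamble be uniform on $[0,2\kappa]$ with probability $1/\kappa$, and zero otherwise. He then wins with probability at least $1/(2\kappa)$.

For the upper bound, take a horse race with $q$ uniform on $\mathbf B$, and let player 1 hold $q$. Let $\mathcal E$ be the event that each $q_i$ is within $\sqrt{m\ln n/n}$ of its empirical frequency. Hoeffding's inequality gives $P(\mathcal E^c)\le2mn^{-2m}$. For each fixed sequence of winners, the $q$ satisfying this condition have prior probability at most $C(\ln n/n)^{(m-1)/2}$. Player 2's expected capitals, summed over all sequences, total at most 1. Hence $E(S_{2,n}/S_n^*;\mathcal E)\le C(\ln n/n)^{(m-1)/2}$, and (2.2) finishes the proof. ∎

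## 7. Conclusions

When the distribution is known, watching the opponent is unnecessary. When it is unknown, what can be watched decides the order of the winning probability. Past portfolios make the handicap essentially that of a single period. Capital alone leaves the handicap that an investor who watches only the market would have over about $\ln n$ periods.

The proofs suggest a reason for the second fact. An informed investor's returns reveal what he does about events that have already occurred. What he can conceal is a small stake on an event that has not. Concealing a stake of relative size $\epsilon$ takes noise costing about $\epsilon^2$ on each of $\ln n$ time scales. So $\epsilon$ is limited to about $(\ln n)^{-1/2}$, and the device can be used at most $m-1$ times.

The results concern i.i.d. markets and the worst distribution for each horizon, and the constants in §5 are not meant for practice. We have not determined the lower-order factors in (1.2) and (1.3), or the exact exponent when gambles between periods are forbidden.

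## References

BELL, R. AND T. M. COVER, "Competitive Optimality of Logarithmic Investment," *Math. Oper. Res.*, 5 (1980), 161–166.

——— AND ———, "Game-Theoretic Optimal Portfolios," *Management Sci.*, 34 (1988), 724–733.

CESA-BIANCHI, N., P. M. LONG AND M. K. WARMUTH, "Worst-Case Quadratic Loss Bounds for Prediction Using Linear Functions and Gradient Descent," *IEEE Trans. Neural Networks*, 7 (1996), 604–619.

COVER, T. M., "Universal Portfolios," *Math. Finance*, 1 (1991), 1–29.

——— AND E. ORDENTLICH, "Universal Portfolios with Side Information," *IEEE Trans. Information Theory*, 42 (1996), 348–363.

DUERSCH, P., J. OECHSSLER AND B. C. SCHIPPER, "Unbeatable Imitation," *Games Econom. Behav.*, 76 (2012), 88–96.

HASSIBI, B., A. H. SAYED AND T. KAILATH, "$H^\infty$ Optimality of the LMS Algorithm," *IEEE Trans. Signal Processing*, 44 (1996), 267–280.

JUNG, C., S. KANNAN AND N. LUTZ, "Quantifying the Burden of Exploration and the Unfairness of Free Riding," arXiv:1810.08743 (2018).

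RAMDAS, A., "Competitive Optimality in Testing by Betting via Bell-Cover Randomization," arXiv:2609.35714 (2026).

RISSANEN, J., "Universal Coding, Information, Prediction, and Estimation," *IEEE Trans. Information Theory*, 30 (1984), 629–636.
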